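\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\fn}{\mathfrak n}
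\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}
\newcommand{\dg}[1]{\|#1\|_{\mathrm{dg}}}

\title{Partial Least Squares with Arbitrary Signals and Heterogeneous Noise:\\ Deterministic Equivalents at the Optimal Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial Least Squares (PLS) looks for the structure common to two data matrices through the singular value decomposition of their cross-covariance. L\'eger and Chatelain obtained deterministic equivalents of the associated resolvents for signals of bounded rank and of the size of the noise, white Gaussian noise, and a fixed spectral parameter. We remove these restrictions. The signals may be any matrices of polynomially bounded norm. Each sample has its own noise law and its own well-conditioned covariance, and its coordinates may be dependent, within and across the two views, as long as quadratic forms concentrate. We prove deterministic equivalents for traces and bilinear forms down to the spacing between singular values, with no stability or regularity hypothesis. For sub-Gaussian linear models or log-concave noise, they predict the number of singular values above any level, and the overlap of the PLS subspace with any given subspace, up to a polylogarithmic error. With $n$ samples and proportional dimensions, the equivalent holds for signals of norm up to $n/\mathrm{polylog}(n)$ instead of $\sqrt n$, and we show that it can fail at norm $n$.
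\end{abstract}

\section{Introduction}

When two groups of variables are recorded on the same individuals, a basic task is to find what they have in common. Partial Least Squares does so by selecting directions along which the two groups covary most. If $X\in\R^{n\times p}$ and $Y\in\R^{n\times q}$ hold the two views of $n$ samples, the PLS-SVD variant \cite{Weg} returns the leading singular vectors of $X^\top Y$. These are the eigenvectors of the kernels
\[
K=\frac1{pq}Y^\top XX^\top Y,\qquad \tilde K=\frac1{pq}X^\top YY^\top X .
\]

The main theorem of L\'eger and Chatelain \cite{LC} gives deterministic equivalents of the resolvents $Q(\lambda)=(K-\lambda)^{-1}$ and $\tilde Q(\lambda)=(\tilde K-\lambda)^{-1}$ when $n,p,q$ grow proportionally. It assumes that the signals have bounded rank and norm $O(\sqrt n)$, that joint and individual loadings are nearly orthogonal, and that the noise entries are i.i.d.\ Gaussian. The conclusion is an almost sure limit at fixed $\lambda$.

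This leaves out views with many individual factors, factors much stronger than the noise, samples of unequal quality, and measurement errors shared by the two views. A fixed $\lambda$ also cannot resolve small groups of singular values. The purpose of this paper is to prove one theorem that covers all these cases.

\subsection{Related Works}

\paragraph{PLS in High Dimensions.}
The singular value distribution of a pure-noise cross-covariance was computed in \cite{SRN}. Phase transitions and overlaps for signals of finite rank appear in \cite{MZ,LC}, and in \cite{Gj} for missing data.

\paragraph{Local Laws.}
A deterministic equivalent that holds near the real axis is called a local law. For the sample covariance matrix of one view, anisotropic local laws were proved in \cite{KY}, and extended to dependent coordinates in \cite{FMPW,MM}. We take the hypothesis of quadratic-form concentration from the last two works. Noncentral sample covariance matrices are treated at the global scale in \cite{HLNV}, and near regular edges in \cite{HHB}. Both papers assume independent underlying entries and a signal no larger than the noise.

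Cross-covariances are polynomials in the data. The optimal local law for polynomials in \cite{EKN} concerns the bulk, and requires independent entries and a Dyson equation whose solution is bounded and stable. Correlated linearizations are handled in \cite{LP} at the global scale, under boundedness and stability conditions. The comparison theorems of \cite{BBvH,BvH} allow very general noise, but do not reach the spacing between eigenvalues.

\paragraph{Origin of the Techniques.}
We use the linearization and free model of \cite{HT,HRS}. Adding the samples one at a time goes back to \cite{MP}. Moving the spectral parameter so as to cancel the leading drift is the method of characteristics, developed for Brownian flows in \cite{HL,vSW}. Our contribution to the method is to reveal the samples in random order and to control the accumulated error by a weighted trace whose linear drift is nonpositive. This replaces the usual stability analysis.

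\subsection{Summary of Contributions}

Below, $\ell$ is the concentration parameter of Assumption~\ref{ass:noise}. It is a power of $\log(n+p+q)$ in the standard examples, and $c$ is an absolute constant.
\begin{itemize}
\item \textbf{Local deterministic equivalents.} Theorem~\ref{thm:main} approximates traces of the resolvent with error $\ell^c/\im z$ at all polynomial scales. Bilinear forms are approximated with relative error $\ell^c/\sqrt{\fn}$, where $\fn$ is an effective number of singular values seen at scale $\im z$. The $n$ samples may have $n$ different laws and covariances.
\item \textbf{Rates for the kernels.} In the setting of \cite{LC}, the almost sure limits become errors $\ell^c/n$ and $\ell^c/\sqrt n$, with no rank or orthogonality condition (Corollary~\ref{cor:kernel}).
\item \textbf{Singular values and alignments.} Singular value counts and subspace overlaps are predicted within $\ell^c$ (Proposition~\ref{prop:count}). Alignments of isolated components come with explicit errors (Proposition~\ref{prop:align}).
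\item \textbf{A sharp limitation.} Both the admissible signal strength and the error for traces are optimal up to powers of $\ell$ (Proposition~\ref{prop:sharp}).
\end{itemize}

\paragraph{Outline of the paper.}
Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:sharp} shows that they are sharp, and Section~\ref{sec:disc} lists what remains open. The longer proofs are in the appendices.

\section{Model for PLS Analysis}\label{sec:model}

\subsection{General Notations}

We set $d=p+q$ and $N=d+2n$, and consider a sequence of models with $N\to\infty$. No relation between $n$, $p$ and $q$ is imposed. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We write $\im R=(R-R^*)/2\ii$ and $a\wedge b=\min(a,b)$, and use $\preceq$ for the positive semidefinite order. A complex matrix is symmetric if $R^\top=R$. The indices $a,b\in\{1,2\}$ label the views.

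An event holds \emph{with overwhelming probability} (w.o.p.) if, for every fixed $D'$, it fails with probability at most $N^{-D'}$ for large $N$. All such statements are uniform in the deterministic test matrices and vectors. The letter $c$ denotes an absolute exponent, which may increase from one statement to the next.

\subsection{Signal-Plus-Noise Model}

The observations are
\begin{equation}
X=A+E\in\R^{n\times p},\qquad Y=B+F\in\R^{n\times q},
\end{equation}
with $A$ and $B$ deterministic. Let $\xi_i\in\R^d$ be the $i$th row of $[E\ F]$, and let $\Sigma_i$ be its covariance matrix.

\begin{assumption}[Noise]\label{ass:noise}
The vectors $\xi_1,\dots,\xi_n$ are independent and centered, and $c_0I\preceq\Sigma_i\preceq I$ for a constant $c_0>0$. There is $\ell=\ell_N\in[\log^2N,N]$ such that, uniformly in $i$ and in deterministic $T\in\C^{d\times d}$,
\[
\Var(\xi_i^\top T\xi_i)\le\ell^2\|T\|_F^2,\qquad
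|\xi_i^\top T\xi_i-\Tr\Sigma_iT|\le\ell\|T\|_F\quad\text{w.o.p.}
\]
\end{assumption}

\begin{assumption}[Signal]\label{ass:signal}
The number $\kappa=\|A\|+\|B\|+\sqrt N$ is bounded by a fixed power of $N$.
\end{assumption}

\begin{remark}[On the noise model]
One can take $\ell=\log^2N$ if $\Sigma_i^{-1/2}\xi_i$ has independent sub-Gaussian coordinates \cite{RV}. This includes the noise of \cite{LC}, and all variance profiles bounded above and below. The same $\ell$ works under convex concentration \cite{Ad}, hence for Lipschitz images of Gaussian vectors. For log-concave vectors, the Poincar\'e inequality of \cite{Kl} gives a power of $\log N$. Independent coordinates with bounded moments of all orders give $\ell=N^\delta$ for every $\delta\in(0,1)$.
\end{remark}

\section{Analysis of PLS-SVD at All Spectral Scales}\label{sec:main}

Assumptions~\ref{ass:noise} and \ref{ass:signal} are in force from now on. We treat both kernels at once through
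\[
H=\begin{pmatrix}0&X^\top Y\\Y^\top X&0\end{pmatrix},\qquad G(z)=(H-z)^{-1},\qquad\eta=\im z>0 .
\]
If $z^2=pq\lambda$, then $\tilde Q(\lambda)=\frac{pq}zG_{11}(z)$ and $Q(\lambda)=\frac{pq}zG_{22}(z)$. Each singular triplet $(\sigma_k,\hat u_k,\hat v_k)$ of $X^\top Y$ gives the eigenvalue $\sigma_k$ of $H$, with eigenvector $(\hat u_k,\hat v_k)/\sqrt2$.

\subsection{Deterministic equivalents}

Let $D_i\in\R^{d\times2}$ be block diagonal, its two blocks being the $i$th rows of $A$ and $B$ written as columns. Define $\Xi_i$ in the same way from $E$ and $F$. Let $J_1,J_2$ be the projectors of $\C^d$ onto its first $p$ and last $q$ coordinates. The covariances enter through the maps
\[
\pi_i(R)=\E[\Xi_i^\top R\,\Xi_i]=\big[\Tr(J_aRJ_b\Sigma_i)\big]_{a,b},\qquad
\iota_i(\mu)=\E[\Xi_i\mu\,\Xi_i^\top]=\sum_{a,b}\mu_{ab}J_a\Sigma_iJ_b ,
\]
where $R\in\C^{d\times d}$ and $\mu\in\C^{2\times2}$. Put $U=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

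\begin{lemma}[Fixed point equations]\label{lem:fp}
For $\im z>0$, the system
\begin{equation}\label{eq:fp}
\begin{gathered}
\bar G=\Big(\sum_{i=1}^n\big[D_i\Theta_iD_i^\top-\iota_i(\beta_i)\big]-z\Big)^{-1},\\
\Theta_i=\big(U+\pi_i(\bar G)\big)^{-1},\qquad
\beta_i=-\Theta_i+\Theta_iD_i^\top\bar GD_i\Theta_i
\end{gathered}
\end{equation}
has a unique solution with $\im\bar G\succ0$ and all $\im\beta_i\succeq0$. Moreover, $\bar G(z)=\int(t-z)^{-1}\nu(dt)$ for a compactly supported measure $\nu$ with positive semidefinite values and total mass $I_d$.
\end{lemma}

The accuracy for bilinear forms is governed by
\[
\fn(z)=\eta\min_a\im\Tr\bar G_{aa}(z)+\frac{\eta^2}{\kappa^2+\eta}.
\]
The first term is a smoothed count of the singular values predicted within distance $\eta$ of $\operatorname{Re}z$. The second takes over where there are few of them, for instance near a spike.

\begin{theorem}[Local deterministic equivalent]\label{thm:main}
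Fix $D>0$. Let $T\in\C^{d\times d}$ and $u,v\in\C^d$ be deterministic. With overwhelming probability, for all $z$ with $|z|\le N^D$ and $\eta\ge N^{-D}$,
\begin{equation}\label{eq:avg}
\big|\Tr T\big(G(z)-\bar G(z)\big)\big|\le\frac{\ell^c\|T\|}{\eta},
\end{equation}
and, if in addition $\fn(z)\ge\ell^{2c}$,
\begin{equation}\label{eq:iso}
\big|u^*\big(G(z)-\bar G(z)\big)v\big|\le\frac{\ell^c}{\sqrt{\fn(z)}}\,\big(u^*\im\bar G(z)u\big)^{1/2}\big(v^*\im\bar G(z)v\big)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
Appendix~\ref{app:lin} linearizes the problem and proves Lemma~\ref{lem:fp}. Appendix~\ref{app:core} proves both estimates for a regularized resolvent, by revealing the samples one at a time. Appendix~\ref{app:thm} removes the regularization.
\end{proof}

A single singular value can contribute $1/\eta$ to $\Tr G$, so the error in \eqref{eq:avg} amounts to $\ell^c$ singular values. Likewise, \eqref{eq:iso} applies as soon as the spectral window is predicted to contain a power of $\ell$ of them.

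Recall that $Q\leftrightarrow\bar Q$ means that $q^{-1}\Tr T(Q-\bar Q)\to0$ and $u^\top(Q-\bar Q)v\to0$ almost surely, for deterministic $T,u,v$ of bounded norm.

\begin{corollary}[PLS kernels]\label{cor:kernel}
Suppose that $n/p$ and $n/q$ stay in a compact subset of $(0,\infty)$. Fix $\lambda\in\C\setminus[0,\infty)$, let $z^2=pq\lambda$ with $\im z>0$, and put $\bar Q=\frac{pq}z\bar G_{22}(z)$. For $\|T\|,\|u\|,\|v\|\le1$, w.o.p.,
\[
\Big|\frac1q\Tr T(Q-\bar Q)\Big|\le\frac{\ell^c}n,\qquad|u^\top(Q-\bar Q)v|\le\frac{\ell^c\kappa}n .
\]
In particular, $Q\leftrightarrow\bar Q$ whenever $\kappa=o(n/\ell^c)$. The same holds for $\tilde Q$, with $\bar G_{11}$ in place of $\bar G_{22}$.
\end{corollary}

\begin{proof}
Here $|z|$ and $\eta$ are of order $n$, and $\fn(z)$ is at least of order $n^2/\kappa^2$. Apply Theorem~\ref{thm:main} and $\|\bar G\|\le1/\eta$. If the condition on $\fn$ fails, the second bound is trivial for a larger $c$. The Borel--Cantelli lemma gives the almost sure limits.
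\end{proof}

\begin{remark}[On white noise]
Let $\Sigma_i=I$, $\alpha_a=\Tr\bar G_{aa}$ and $t_a=z+\sum_i(\beta_i)_{aa}$. Schur complements give
\[
\bar G_{22}=-\Big(t_2I+B^\top\big[(\alpha_1I-AA^\top/t_1)^{-1}-\alpha_2I\big]^{-1}B\Big)^{-1},
\]
and symmetrically for $\bar G_{11}$. For signals of bounded rank, $\alpha_1=-p/t_1+O(1/\eta)$ and $\alpha_2=-q/t_2+O(1/\eta)$. Dropping these two errors, and writing $h=-\alpha_1\alpha_2$ and $R=I+AA^\top/p$, turns the formula into
\[
-\frac1{q\alpha_1}\Big(\frac1hI+\frac1qB^\top R(I+hR)^{-1}B\Big)^{-1}.
\]
Up to normalization, this is the matrix found in \cite[Appendix~A]{LC} before the orthogonality conditions are used. For ranks of order $n$, the signals also change the scalars $\alpha_a$.
\end{remark}

\subsection{Distribution of the singular values}

Let $\Pi_x=\mathbf 1_{(x,\infty)}(H)$, and let $\bar\Pi_x=\nu((x,\infty))$ be its deterministic counterpart.

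\begin{proposition}[Counts and subspace overlaps]\label{prop:count}
Fix $D>0$ and a deterministic $0\preceq T\preceq I_d$. With overwhelming probability, for all $x\in\R$,
\[
\Tr T\bar\Pi_{x+N^{-D}}-\ell^c\le\Tr T\Pi_x\le\Tr T\bar\Pi_{x-N^{-D}}+\ell^c .
\]
\end{proposition}

For $x\ge0$ and $T=I_d$, the middle term is the number of singular values above $x$. If $T$ projects onto a subspace of $\R^p$, such as the span of the joint loadings, it equals $\frac12\sum_{\sigma_k>x}\|T\hat u_k\|^2$. Both quantities can be of order $n$, while the error is $\ell^c$.

\subsection{Alignment of the singular vectors}

\begin{proposition}[Alignment with a given direction]\label{prop:align}
Let $u\in\R^d$ be a deterministic unit vector. With overwhelming probability:
\begin{itemize}
\item[(i)] $|u^\top(\Pi_x-\bar\Pi_x)u|\le\ell^c\kappa/\operatorname{dist}(x,\Supp\nu)$ for all real $x\notin\Supp\nu$;
\item[(ii)] $\langle u,(\hat u_k,\hat v_k)\rangle^2\le4\eta\,u^\top\im\bar G(\sigma_k+\ii\eta)u$ whenever \eqref{eq:iso} applies at $z=\sigma_k+\ii\eta$.
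\end{itemize}
\end{proposition}

\begin{proof}
Propositions~\ref{prop:count} and \ref{prop:align} are proved in Appendix~\ref{app:props}.
\end{proof}

Applying (i) on both sides of an isolated part of $\Supp\nu$ gives the total alignment of the corresponding singular vectors with $u$. For the supercritical spikes of \cite{LC}, the gaps are of order $n$ and $\kappa$ is of order $\sqrt n$, so the error is $\ell^c/\sqrt n$. Part (ii) also covers singular vectors inside the bulk.

\section{Weak versus Pervasive Signals}\label{sec:sharp}

A factor that contributes an amount of order one to every entry of $X$ has norm of order $n$, and is usually called pervasive. Corollary~\ref{cor:kernel} covers all weaker signals, up to a power of $\ell$. It cannot be extended to all signals of norm $n$.

\begin{proposition}[No deterministic equivalent at norm $n$]\label{prop:sharp}
Let $p=q=n$, $A=n(I-e_1e_1^\top)$ and $B=nI$, with i.i.d.\ standard Gaussian noise. For $\lambda\notin[0,\infty)$, both $e_1^\top Q(\lambda)e_1$ and $\Tr Q(\lambda)$ converge in law to $(g^2-\lambda)^{-1}$, where $g$ is standard Gaussian. Hence $Q$ has no deterministic equivalent, and $q^{-1}\Tr Q$ has no deterministic approximation with error $o(1/n)$.
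\end{proposition}

\begin{proof}
Write $X=\left(\begin{smallmatrix}g&u^\top\\v&R\end{smallmatrix}\right)$. With probability tending to one, $\|R^{-1}\|\le2/n$. Thus $\|R^{-1}\|_F$, $\|R^{-1}v\|$ and $\|u^\top R^{-1}\|$ tend to zero in probability. So does $u^\top R^{-1}v$, because $u$ is independent of $R^{-1}v$. Block inversion gives $\|X^{-1}-g^{-1}e_1e_1^\top\|_F\to0$. Since $\|Y/n-I\|\to0$, we get $\|K^{-1}-g^{-2}e_1e_1^\top\|_1\to0$. The map $S\mapsto S(I-\lambda S)^{-1}$ is Lipschitz in trace norm on positive semidefinite matrices, and sends $K^{-1}$ to $Q$. Therefore $\|Q-(g^2-\lambda)^{-1}e_1e_1^\top\|_1\to0$ in probability.
\end{proof}

\section{Discussion and Concluding Remarks}\label{sec:disc}

Down to the spacing between singular values, the spectral behavior of PLS-SVD is determined by the mean and covariance of each sample, through \eqref{eq:fp}. Low rank and white noise are needed only to solve these equations in closed form.

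Some questions are left open. Proposition~\ref{prop:count} allows up to $\ell^c$ singular values in a gap of $\Supp\nu$, so it does not exclude outliers. The exponent $c$ has not been optimized. Finally, the proof uses both the independence of the samples and the lower bound on $\Sigma_i$.

\appendix

\section{Linearization and Proof of Lemma~\ref{lem:fp}}\label{app:lin}

\subsection{The linearized model}

Write $\C^N=\C^d\oplus(\C^2)^n$, and pad matrices with $d$ rows or columns by zeros. Put $J=J_1+J_2$ and $J^\perp=I-J$. Let $V_i\in\R^{N\times2}$ embed the $i$th copy of $\C^2$, and write $R_{[i]}=V_i^\top RV_i$. Define
\begin{gather*}
L_0=\sum_i\big(D_iV_i^\top+V_iD_i^\top-V_iUV_i^\top\big),\qquad W_i=\Xi_iV_i^\top+V_i\Xi_i^\top,\qquad L=L_0+\sum_iW_i,\\
\cS_i[R]=V_i\pi_i(R)V_i^\top+\iota_i(R_{[i]}),\qquad\cS=\sum_i\cS_i .
\end{gather*}
The maps $\pi_i$, $\iota_i$ and $\cS_i$ are finite sums of maps $R\mapsto ORO^\top$ with $O$ real, and $\Tr R\iota_i(\mu)=\Tr\pi_i(R)\mu$. Monotonicity in $\Sigma_i$ gives, for $R\succeq0$ and $\mu\succeq0$,
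\begin{equation}\label{eq:flat}
\begin{gathered}
c_0\diag(\Tr J_aR)_a\preceq\pi_i(R)\preceq\diag(\Tr J_aR)_a,\\
c_0\sum_a\mu_{aa}J_a\preceq\iota_i(\mu)\preceq\sum_a\mu_{aa}J_a .
\end{gathered}
\end{equation}

Let $L^f$ be obtained from $L$ by replacing the coordinates of the vectors $\Sigma_i^{-1/2}\xi_i$ by free circular elements of a tracial von Neumann algebra $(\mathfrak A,\tau)$, and transposes by adjoints. Put $\E^f=\mathrm{id}\otimes\tau$. Then $L^f-L_0$ is a matrix-valued semicircular element with covariance $\cS$. We use two known facts \cite{HT,HRS,BBvH}. First, $\|L^f-L_0\|\le2\|\cS[I]\|^{1/2}$, which is at most $2\sqrt N$. Second, for $\im Z\succ0$, the matrix $M(Z)=\E^f(L^f-Z)^{-1}$ is the unique solution with $\im M\succ0$ of
\begin{equation}\label{eq:mde}
M^{-1}=L_0-Z-\cS[M].
\end{equation}
By uniqueness, $M(Z)$ is symmetric when $Z$ is.

Both $L$ and $L^f$ have the form $\left(\begin{smallmatrix}0&\mathcal X\\\mathcal X^*&-U_n\end{smallmatrix}\right)$ with $U_n=I_n\otimes U$. For $L$ we have $\mathcal XU_n\mathcal X^*=H$, and for $L^f$ we call this operator $H^f$. In both cases
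\begin{equation}\label{eq:norm}
\|\mathcal X\|\le\ell\kappa,
\end{equation}
w.o.p.\ in the random case. Indeed, $\|\xi_i\|^2\le2\ell d$ for all $i$ w.o.p. After truncation at this level, the matrix Chernoff inequality \cite{Tr12} bounds the probability that $\|\sum_i\xi_i\xi_i^\top\|\ge t$ by $d(en/t)^{t/(2\ell d)}$, and we take $t=\ell^2N$.

\begin{lemma}\label{lem:schur}
Assume \eqref{eq:norm}, and let $r=\eta/(10(\ell^2\kappa^2+\eta))$. For $|\zeta|\le2r$, the matrix $L-zJ-\zeta J^\perp$ is invertible, and the upper left $d\times d$ block $G_\zeta$ of its inverse satisfies
\[
\|G_\zeta\|\le2/\eta,\qquad\|G_\zeta-G\|\le2|\zeta|\ell^2\kappa^2/\eta^2,\qquad\tfrac13\im G\preceq\im G_\zeta\preceq3\im G .
\]
The same holds for $L^f$, before and after applying $\E^f$.
\end{lemma}

\begin{proof}
Schur's formula gives $G_\zeta=(H+R-z)^{-1}$ with $R=\mathcal X((U_n+\zeta)^{-1}-U_n)\mathcal X^*$. As $|\zeta|\le1/5$, we have $\|R\|\le\frac54|\zeta|\ell^2\kappa^2\le\eta/4$. Hence $\frac45\|Gu\|\le\|G_\zeta u\|\le\frac43\|Gu\|$ for all $u$. Now use $G_\zeta-G=-G_\zeta RG$ and $\im G_\zeta=G_\zeta^*(\eta-\im R)G_\zeta$.
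\end{proof}

\subsection{Existence and uniqueness}

Let $\zeta\to0$ in \eqref{eq:mde} with $Z=zJ+\zeta J^\perp$. By Lemma~\ref{lem:schur}, the limit $M$ exists and solves \eqref{eq:mde} with $Z=zJ$. It satisfies $\im M\succeq0$, and its upper left block is $\bar G=\E^f(H^f-z)^{-1}$. The spectral theorem provides $\nu$, supported in $[-\ell^2\kappa^2,\ell^2\kappa^2]$, and
\begin{equation}\label{eq:lower}
\im\bar G\succeq\eta\,(|z|+\ell^2\kappa^2)^{-2}I .
\end{equation}
By \eqref{eq:flat}, $\im\pi_i(\bar G)\succ0$. Schur's formula now gives \eqref{eq:fp} with $\beta_i=M_{[i]}$.

Conversely, take a solution as in Lemma~\ref{lem:fp}. The matrix $L_0-zJ-\sum_i(V_i\pi_i(\bar G)V_i^\top+\iota_i(\beta_i))$ has negative definite imaginary part. By Schur's formula, its inverse $M$ solves \eqref{eq:mde} with $Z=zJ$, and $P=\im M\succ0$. Put $\mathcal F[R]=M\cS[R]M^*$. Then $P=\eta MJM^*+\mathcal F[P]$, so
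\[
P-\mathcal F^2[P]=\eta M\big(J+\cS[MJM^*]\big)M^*\succ0,
\]
because $\pi_i(MJM^*)=\pi_i(\bar G\bar G^*)\succ0$. Thus $\mathcal F^k[P]\to0$. For a second solution $M'$, the same holds with $P'=\im M'$ and $\mathcal F'[R]=M'^*\cS[R]M'$.

The difference $R=M-M'$ satisfies $R=M\cS[R]M'$. For large $t$, the matrix $\left(\begin{smallmatrix}tP&R\\R^*&tP'\end{smallmatrix}\right)$ is positive semidefinite. Applying $\cS$ blockwise and conjugating by $\diag(M,M'^*)$ preserves positivity, fixes $R$, and replaces $P,P'$ by $\mathcal F[P],\mathcal F'[P']$. Iterating gives $R=0$. \qed

\section{The Regularized Local Law}\label{app:core}

Let $Z=z_1J_1+z_2J_2+\zeta J^\perp$, with $\eta_a=\im z_a>0$ and $w=\im\zeta>0$. Put $M=M(Z)$, $P=\im M$, $\rho_a=\Tr J_aP$ and $\Omega_0=\eta_1J_1+\eta_2J_2$. Inverses of diagonal weights are taken on their ranges.

\begin{proposition}\label{prop:core}
There is an absolute constant $c_*$ with the following property. Fix $D$, put $\theta=\ell^{c_*}$, and suppose that
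\[
\eta_a(w+\rho_a)\ge\eps^{-2}\quad(a=1,2),\qquad N^{-D}\le\eps\le1/\theta .
\]
\begin{itemize}
\item[(i)] If $T\in\C^{d\times d}$ and $\|\Omega_0^{-1/2}T\Omega_0^{-1/2}\|\le1$, then $|\Tr T((L-Z)^{-1}-M)|\le\theta$ w.o.p.
\item[(ii)] If $u,v\in\C^d$ satisfy $u^*Pu,\,v^*Pv\le1$ and $\|\Omega_0^{-1/2}u\|,\|\Omega_0^{-1/2}v\|\le N^D$, then $|u^*((L-Z)^{-1}-M)v|\le\theta\eps$ w.o.p.
\end{itemize}
\end{proposition}

In this appendix, $C$ depends only on $c_0$. We write $x\lesssim x'$ if $|x|\le\ell^cx'$ for large $N$, with an absolute exponent $c$ that \emph{does not depend on $c_*$}. The constant $c_*$ is chosen last, larger than twice every such exponent plus one. In particular, a quantity that is $\lesssim\eps$ tends to zero.

\subsection{Preliminary tools}

\begin{lemma}[Matrix Freedman inequality \cite{Tr11}]\label{lem:freed}
Let $x_k$ be martingale differences in $\C^{d_1\times d_2}$ with $\|x_k\|\le R$. Suppose that the sums of the conditional expectations of $x_kx_k^*$ and of $x_k^*x_k$ have norm at most $\sigma^2$. Then
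\[
\mathbb P\Big(\max_k\Big\|\sum_{j\le k}x_j\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+Rt/3}\Big).
\]
\end{lemma}

For $d_1,d_2\le4N$, the partial sums are therefore at most $\ell(\sigma+R)$ w.o.p.

We say that $\Gamma$ \emph{dominates} a complex symmetric matrix $R$ if $\left(\begin{smallmatrix}\Gamma&R\\R^*&\Gamma^\top\end{smallmatrix}\right)\succeq0$. This relation is additive. It implies that $O\Gamma O^*$ dominates $ORO^\top$ for every complex $O$, and that $\|R\|_1\le\Tr\Gamma$. By the singular value decomposition, $(RR^*)^{1/2}$ dominates $R$.

\subsection{Revealing the samples in random order}

Multiply $L-Z$ on both sides by the diagonal matrix equal to $(w+\rho_a)^{1/2}$ on the range of $J_a$, and to $(w+\rho_a)^{-1/2}$ on the $a$th coordinate of every $\C^2$. This leaves each $W_i$ unchanged, and preserves \eqref{eq:mde} and the form of both claims. We may thus assume that $\im Z$ equals $\diag(w_1,w_2)\succ0$ on every $\C^2$, with
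\begin{equation}\label{eq:normal}
w_a+\rho_a=1,\qquad\eta_a\ge\eps^{-2}.
\end{equation}
The matrix $L_0$ changes, but from now on we use only that it is real and symmetric.

Reveal the $\xi_i$ in a uniformly random order, independent of the noise. After $k$ steps, let $\cI_k$ be the set of the $m_k=n-k$ hidden samples, and let $\E_k$ be the expectation given the past. Note that $\sum_{k<n}1/m_k\le\ell$. Define the symmetric matrices
\[
\cG_k=\Big(L_0-Z+\sum_{i\notin\cI_k}W_i-\sum_{i\in\cI_k}\cS_i[M]\Big)^{-1},\qquad
\Lambda_k=\im Z+\sum_{i\in\cI_k}\cS_i[P].
\]
Then $\cG_0=M$ and $\cG_n=(L-Z)^{-1}$. We omit $k$ when it is fixed. Put
\begin{gather*}
y_a=\eta_a+\sum_{i\in\cI}(P_{[i]})_{aa},\qquad y=\diag(y_1,y_2),\qquad\eps_a=y_a^{-1/2}\le\eps,\\
\Pi=J+\sum_{i\in\cI}V_iV_i^\top,\qquad\omega=\sum_ay_a^{1/2}J_a+\sum_{i\in\cI}V_iV_i^\top,\qquad\hat R=\omega R\,\omega .
\end{gather*}
The matrix $\Lambda$ is block diagonal along $\C^d\oplus(\C^2)^n$. By \eqref{eq:flat} and \eqref{eq:normal}, $c_0\omega^2\preceq\Pi\Lambda\preceq\omega^2$. The Ward identity $\im\cG=\cG^*\Lambda\cG$ implies $\|\Lambda^{1/2}\cG\Lambda^{1/2}\|\le1$, and therefore
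\begin{equation}\label{eq:ward}
\|\hat\cG\|\le C,\qquad\|\omega\cG u\|^2\le C\,u^*(\im\cG)u\quad(u\in\C^N).
\end{equation}
At $k=0$, this gives $\|M_{[i]}\|\le C$ and $M_{[i]}^*M_{[i]}\preceq CP_{[i]}$.

We record the increments only on the coordinates that are still needed:
\[
\delta_k=\Pi_{k+1}(\cG_{k+1}-\cG_k)\Pi_{k+1},\qquad\Delta_k=\sum_{j<k}\delta_j .
\]
Thus $\Pi\Delta\Pi=\Pi(\cG-M)\Pi$. Errors are measured by two seminorms, which depend on $k$:
\[
\av R=\Big\|\sum_{j\in\cI}\iota_j(R_{[j]})\Big\|+\max_{j\le n}\|y^{1/2}\pi_j(R)y^{1/2}\|,\qquad
\dg R^2=\sum_{j\in\cI}\|R_{[j]}\|_F^2 .
\]
They satisfy $\av{\im R}\le\av R\le C\|\hat R\|_1$ and $\dg R\le\|\hat R\|_F$.

\subsection{Effect of one sample}

In this subsection we fix $k<n$, condition on the past, and assume
\begin{equation}\label{eq:apriori}
\av\Delta\le1/\eps .
\end{equation}
By \eqref{eq:flat}, this gives $\Tr J_a\im\cG\le C$ and $\sum_{i\in\cI}(\im\cG_{[i]})_{aa}\le Cy_a$. For $i\in\cI$, set
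\[
s_i^2=\|\omega\cG V_iy^{-1/2}\|_F^2+\|J\cG V_i\|_F^2+\|M_{[i]}y^{-1/2}\|_F^2+\eps^2/n .
\]
From \eqref{eq:ward}, and from $\sum_{i\in\cI}\|J\cG V_i\|_F^2\le\|\omega\cG J\|_F^2$, we obtain
\begin{equation}\label{eq:s}
\|\omega\cG J\|_F\le C,\qquad\sum_{i\in\cI}s_i^2\le C,\qquad s_i\le C\eps .
\end{equation}

With $\Pi^i=\Pi-V_iV_i^\top$, the linear part of the drift will be $\cD=\sum_{i\in\cI}\cD_i$, where
\[
\cD_i[R]=\Pi^i\cG V_i\,\pi_i(R)\,V_i^\top\cG\Pi^i+\Pi\cG\,\iota_i\big(R_{[i]}+\cG_{[i]}\pi_i(R)\cG_{[i]}\big)\cG\Pi .
\]
This is a sum of maps $R\mapsto ORO^\top$. Let $\cD_i^+$ and $\cD^+$ be the corresponding sums of maps $R\mapsto ORO^*$. They are obtained by replacing each $\cG$ to the right of $R$ by $\cG^*$. Both $\cD$ and $\cD^+$ satisfy
\begin{equation}\label{eq:D}
\|\omega\cD[R]\omega\|_1\le C\av R,\qquad\|\omega\cD[R]\omega\|\le C\eps^2\av R .
\end{equation}
Indeed, $\|\cG_{[i]}\pi_i(R)\cG_{[i]}\|\le s_i^2\av R$, so the sum of the $\iota_i$ terms has norm at most $C\av R$. It is then multiplied on both sides by $\omega\cG J$ or its transpose, which has Frobenius norm at most $C$ and norm at most $C\eps$. For the first term of $\cD_i$, the weighted trace norm is at most $s_i^2\av R$. Its contribution to the second bound is controlled by $\|\pi_i(R)\|\le\eps^2\av R$ and $\sum_{i\in\cI}\|V_i^\top\hat\cG\Pi^iu\|^2\le C\|u\|^2$.

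Call a finite family $(T_l)$ \emph{admissible} if $\sum_lT_l^*T_l\preceq I$ and $\sum_lT_lT_l^*\preceq I$. Such a family satisfies $\sum_l|\Tr T_lR|^2\le\|R\|_1^2$, as one checks on matrices of rank one.

\begin{lemma}\label{lem:step}
Suppose that sample $i\in\cI$ is revealed next. Write $\delta=\delta_k$, and let $\E$ average over $\xi_i$.
\begin{itemize}
\item[(a)] We always have $\|\hat\delta\|_1\le C$. Moreover, $\|\omega(\E\delta-\cD_i[\Delta])\omega\|_1\lesssim s_i^2$.
\item[(b)] We have $\E\dg\delta^2\lesssim s_i^2$, and $\E\sum_l|\Tr T_l\hat\delta|^2\lesssim s_i^2+\|\Delta_{[i]}\|^2$ for every admissible family.
\item[(c)] Let $u,v$ be as in Proposition~\ref{prop:core}, with $u^*(\im\cG)u,\,v^*(\im\cG)v\le2$. There are numbers $r_i$, determined by the past, with $\sum_{i\in\cI}r_i^2\le C$ and
\[
u^*\delta v\lesssim\eps r_i\ \text{ w.o.p.},\qquad\E\,u^*\delta v-u^*\cG\iota_i(\Delta_{[i]})\cG v\lesssim\eps r_i^2 .
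\]
\end{itemize}
\end{lemma}

\begin{proof}
We drop the index $i$ from $s,V,\Xi,\pi,\iota$, and write $\beta=M_{[i]}$ and $\cG'=\cG_{k+1}$. The update has two stages:
\[
(\cG^\circ)^{-1}=\cG^{-1}+\iota(\beta),\qquad(\cG')^{-1}=(\cG^\circ)^{-1}+\Xi V^\top+V\Xi^\top+V\pi(M)V^\top .
\]

\emph{First stage.} For $\mu\in\C^{2\times2}$, we have $\|\iota(\mu)\|\le C\|\mu\|$ and $\|\omega^{-1}\iota(\mu)\|\le C\|y^{-1/2}\mu\|$. In particular, $\|\omega^{-1}\iota(\beta)\|\le Cs$. Since $\cG^\circ-\cG=-\cG\iota(\beta)\cG^\circ$ and $\|J\omega^{-1}\|\le\eps$, we get $\|\omega\cG^\circ u\|\le2\|\omega\cG u\|$ and $\|J\cG^\circ u\|\le2\|J\cG u\|$ for all $u$. H\"older's inequality for Schatten norms and \eqref{eq:s} then give
\begin{equation}\label{eq:first}
\begin{gathered}
\|\hat\cG^\circ-\hat\cG\|_1\le C,\qquad\|\hat\cG^\circ-\hat\cG\|_F\le Cs,\qquad
\|\hat\cG^\circ-\hat\cG+\omega\cG\iota(\beta)\cG\omega\|_1\le Cs^2,\\
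\|\cG^\circ_{[i]}-\cG_{[i]}\|\le C\|J\cG V\|^2\le Cs^2,\qquad
\|y^{1/2}\pi(\cG^\circ-\cG)\|\le Cs\|\omega\cG J\|_F^2\le Cs .
\end{gathered}
\end{equation}
Each $y_a$ decreases by at most $C$ in one step, so \eqref{eq:ward} at time $k+1$ gives $\|\Pi^i\hat\cG'\Pi^i\|\le C$. As $\cG'-\cG^\circ$ has rank at most four, $\|\hat\delta\|_1\le C$.

\emph{Second stage.} Define the $N\times2$ matrices $\phi=\omega\cG^\circ\Xi$ and $\psi=\omega\cG^\circ V$, with columns $\phi_a$ and $\psi_a$. Define the $2\times2$ matrices
\[
g=\cG^\circ_{[i]},\qquad\gamma=\Xi^\top\cG^\circ V,\qquad x=\Xi^\top\cG^\circ\Xi-\pi(M).
\]
Put $h_a=\|\psi_a\|$, so that $h_a\le C$ and $\eps_ah_a\le2s$. The mean $\bar x=\E x=\pi(\Delta)+\pi(\cG^\circ-\cG)$ satisfies $\|y^{1/2}\bar x\|\le C$, by \eqref{eq:apriori} and \eqref{eq:first}. Also, $\|J_a\cG^\circ J_b\|_F\le C\eps_a$. Assumption~\ref{ass:noise} gives $\|O\xi_i\|\lesssim\|O\|_F$ w.o.p.\ for every fixed matrix $O$. As $g$ and $x$ are symmetric, we obtain w.o.p.
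\begin{equation}\label{eq:entries}
|g_{ab}|\le h_a\wedge h_b,\qquad x_{ab}\lesssim\eps_a\wedge\eps_b,\qquad\gamma_{ab}\lesssim(\eps_ah_b)\wedge s,\qquad\|\phi\|\lesssim1 .
\end{equation}
In particular, $\|gx\|\lesssim s$.

Woodbury's formula reads $\hat\cG'-\hat\cG^\circ=-[\phi\ \psi]\mathcal K^{-1}[\phi\ \psi]^\top$, where
\[
\mathcal K=\begin{pmatrix}x&I+\gamma\\I+\gamma^\top&g\end{pmatrix}.
\]
An approximate inverse is $\mathcal J=\left(\begin{smallmatrix}-g&I\\I&-x\end{smallmatrix}\right)$, since
\[
\mathcal K\mathcal J=I+\mathcal B,\qquad
\mathcal B=\begin{pmatrix}\gamma-xg&-\gamma x\\-\gamma^\top g&\gamma^\top-gx\end{pmatrix},\qquad\|\mathcal B\|\lesssim s .
\]
Hence $\|\mathcal K^{-1}-\mathcal J+\mathcal J\mathcal B\|\lesssim s^2$, and
\[
\mathcal J\mathcal B=\begin{pmatrix}g_1&\gamma^\top-gx+g\gamma x\\\gamma-xg+x\gamma^\top g&xgx-\gamma x-x\gamma^\top\end{pmatrix},\qquad g_1=gxg-g\gamma-\gamma^\top g .
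\]
On the event \eqref{eq:entries}, we conclude that
\begin{equation}\label{eq:expand}
\hat\cG'-\hat\cG^\circ=\phi(g+g_1)\phi^\top-\phi\psi^\top-\psi\phi^\top+\psi x\psi^\top+[\phi\ \psi]\mathcal Z[\phi\ \psi]^\top ,
\end{equation}
where $\mathcal Z$ is symmetric, $\|\mathcal Z\|\lesssim s$, and
\begin{equation}\label{eq:Z}
\begin{gathered}
(g_1)_{ab}\lesssim s(h_a+h_b),\qquad\mathcal Z^{11}_{ab}\lesssim s^2,\\
\mathcal Z^{12}_{ab}\lesssim h_a\eps_b+s^2,\qquad\mathcal Z^{22}_{ab}\lesssim s(\eps_a+\eps_b)+s^2 .
\end{gathered}
\end{equation}

Exceptional events can be ignored in the expectations below. Indeed, $\|\hat\delta\|_1\le C$ always, and every other quantity that we average is a polynomial of degree at most two in $\xi_i$ whose second moment is bounded by a power of $N$. By the Cauchy--Schwarz inequality, their contribution is smaller than any power of $1/N$, whereas $s\ge N^{-D-1}$.

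\emph{Proof of (a).} Fix $T=\Pi^iT\Pi^i$ with $\|T\|\le1$. Since $\|J_a\cG^\circ\omega\|\le C\eps_a$ and $\|\omega\cG^\circ J\|_F\le C$, we have w.o.p.
\[
|\psi_b^\top T\phi_a|+|\phi_a^\top T\psi_b|\lesssim\eps_ah_b,\qquad
\phi_a^\top T\phi_b-\E\,\phi_a^\top T\phi_b\lesssim\eps_a\wedge\eps_b .
\]
Also, $|\psi_a^\top T\psi_b|\le h_ah_b$. Take the trace of \eqref{eq:expand} against $T$. By \eqref{eq:Z} and $\eps_ah_a\le2s$, the term in $\mathcal Z$ is $\lesssim s^2$. Replacing $\phi^\top T\phi$ by its mean in the term containing $g_1$ also costs $\lesssim s^2$. Now $\E\phi=0$ and $\E g_1=g\bar xg$. By duality and \eqref{eq:first}, up to an error $\lesssim s^2$ in trace norm,
\[
\E\hat\delta=\Pi^i\big[\omega\cG^\circ\iota(g+g\bar xg)\cG^\circ\omega+\psi\bar x\psi^\top-\omega\cG\iota(\beta)\cG\omega\big]\Pi^i .
\]
By \eqref{eq:first}, each of the following replacements costs at most $Cs^2$ in trace norm:
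\begin{itemize}
\item $\cG^\circ$ by $\cG$ on either side of $\iota$, because $\|y^{-1/2}g\|\le Cs$;
\item $g$ by $\cG_{[i]}$;
\item $\bar x$ by $\pi(\Delta)$, because $\|gy^{-1/2}\|\le\|\psi y^{-1/2}\|\le Cs$;
\item $\psi$ by $\omega\cG V$, because $\|\psi\pi(\Delta)\|\le Cs$.
\end{itemize}
The terms in $\iota$ now sum to $\omega\cG\iota(\mu)\cG\omega$, where $\mu=\Delta_{[i]}+\cG_{[i]}\pi(\Delta)\cG_{[i]}$. Replacing $\Pi^i$ by $\Pi$ around this matrix costs at most $C\|J\cG V\|_F\|y^{-1/2}\mu\|\le Cs^2$. The result is $\omega\cD_i[\Delta]\omega$.

\emph{Proof of (b).} By \eqref{eq:expand} and the same replacements, up to an error $\lesssim s$ in trace norm,
\[
\hat\cG'-\hat\cG=\big(\phi g\phi^\top-\E\,\phi g\phi^\top-\phi\psi^\top-\psi\phi^\top\big)+\omega\cG\iota(\Delta_{[i]})\cG\omega .
\]
Admissibility is preserved by $T_l\mapsto\Pi^iT_l\Pi^i$ and by transposition. For an admissible family,
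\begin{gather*}
\sum_l\E|\phi_a^\top T_l\psi_a|^2\le C\eps_a^2\sum_l\|T_l\psi_a\|^2\le Cs^2,\\
|g_{ab}|^2\sum_l\Var(\phi_a^\top T_l\phi_b)\le C\ell^2h_a^2\eps_a^2\sum_l\|T_l\omega\cG^\circ J_b\|_F^2\lesssim s^2 .
\end{gather*}
The last term $\omega\cG\iota(\Delta_{[i]})\cG\omega$ has trace norm at most $C\|\Delta_{[i]}\|$, which proves the second claim. Its Frobenius norm is at most $C\|y^{-1/2}\Delta_{[i]}\|\le Cs$. The first claim follows by using the matrix units of the diagonal $2\times2$ blocks, which form an admissible family after division by $\sqrt2$.

\emph{Proof of (c).} Put $r=r_i=s+\|V^\top\cG\bar u\|+\|V^\top\cG v\|$. By \eqref{eq:ward}, $\|\omega\cG\bar u\|,\|\omega\cG v\|\le C$, so $\sum_ir_i^2\le C$. For $\tilde v=\omega^{-1}v$, we have $\|\psi^\top\tilde v\|\le Cr$ and, w.o.p., $\phi_a^\top\tilde v\lesssim\eps_a$. The same holds for $\tilde u=\omega^{-1}\bar u$.

Multiply \eqref{eq:expand} by $\tilde u^\top$ and $\tilde v$. The terms in $g_1$, $x$ and $\mathcal Z$ are $\lesssim\eps r^2$, by \eqref{eq:Z} and $\|\mathcal Z\|\lesssim s\le C\eps$. The other terms are $\lesssim\eps r$, and their mean is $u^*\cG^\circ\iota(g)\cG^\circ v$. The first stage contributes $-u^*\cG\iota(\beta)\cG^\circ v$, of modulus at most $C\eps s$. Finally, $\|\omega(\cG^\circ-\cG)v\|\le C\eps s$, and likewise for $\bar u$. So replacing $\cG^\circ$ by $\cG$ and $g$ by $\cG_{[i]}$ in these two expressions costs at most $C\eps^2s^2$.
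\end{proof}

\subsection{Decomposition of the error}

Write $\Delta_k=\cN_k+\cA_k$, where $\cA_k=\sum_{j<k}\E_j\delta_j$ and $\cN$ is a martingale. Define the symmetric matrix $S_k=\Pi S_k\Pi$ by
\[
\cA_{k+1}=\cA_k+m_k^{-1}\big(\cD[\cA_k]+S_k\big).
\]
It is dominated by $S_k^+=\omega^{-1}(\hat S_k\hat S_k^*)^{1/2}\omega^{-1}$. Set
\[
\Gamma_0=0,\qquad\Gamma_{k+1}=\Gamma_k+m_k^{-1}\big(\cD^+[\Gamma_k]+S_k^+\big),\qquad\Phi_k=\Tr\Pi_k\Lambda_k\Gamma_k .
\]
By induction, $\Gamma_k$ dominates $\cA_k$. Therefore
\begin{equation}\label{eq:dom}
\|\hat\cA_k\|_1\le\Tr\hat\Gamma_k\le C\Phi_k .
\end{equation}
Let $k_*$ be the first time at which $\av{\Delta_k}>\theta$ or $\Phi_k>\theta$, or $k_*=n$ if there is none. For $k<k_*$, \eqref{eq:apriori} holds, and Lemma~\ref{lem:step}(a) gives
\begin{equation}\label{eq:source}
\|\hat S_k\|_1\lesssim1+\av{\cN_k},\qquad\|\E_k\hat\delta_k\|_F\lesssim1/m_k .
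\end{equation}
The second bound uses $\|\omega\cD[\Delta]\omega\|_F\le C\eps\av\Delta$, which follows from \eqref{eq:D} and $\|R\|_F^2\le\|R\|\|R\|_1$.

All martingales below are stopped at $k_*$. They are also stopped as soon as a bound already proved w.o.p.\ fails.

\subsection{The martingale part}

We show that w.o.p., for all $k\le k_*$,
\begin{equation}\label{eq:mart}
\av{\cN_k}\lesssim1 .
\end{equation}

\emph{Diagonal blocks.} The vector of all entries of the blocks $(\cN_k)_{[j]}$, $j\le n$, is a martingale. By Lemma~\ref{lem:step}, its increments are bounded by $C$ and have conditional variance $\lesssim1/m_k$. Lemma~\ref{lem:freed} gives $\dg{\cN_k}\lesssim1$. By \eqref{eq:source}, $\dg{\Delta_k}\lesssim1$ as well. Lemma~\ref{lem:step}(b) then yields, for every admissible family determined by the past,
\begin{equation}\label{eq:var}
\E_k\sum_l|\Tr T_l\hat\delta_k|^2\lesssim1/m_k .
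\end{equation}

\emph{The maps $\pi_j$.} Fix numbers $\bar y_a$, and $T\in\C^{d\times d}$ with $\|\bar\omega^{-1}T\bar\omega^{-1}\|\le1$, where $\bar\omega=\sum_a\bar y_a^{1/2}J_a$. Stop $\Tr T\cN_k$ when some $y_a$ falls below $\bar y_a$. By \eqref{eq:var} and Lemma~\ref{lem:freed}, w.o.p.
\begin{equation}\label{eq:scalar}
\Tr T\cN_k\lesssim1\quad\text{for all $k\le k_*$ at which $y_1\ge\bar y_1$ and $y_2\ge\bar y_2$.}
\end{equation}
Here we used that $y_a$ is nonincreasing in $k$. It stays in $[\eta_a,CN\eta_a]$. Apply \eqref{eq:scalar} to the $O(\log^2N)$ dyadic choices of $(\bar y_1,\bar y_2)$ in this range, with $T=(\bar y_a\bar y_b)^{1/2}J_b\Sigma_jJ_a$. This gives $\max_j\|y^{1/2}\pi_j(\cN_k)y^{1/2}\|\lesssim1$.

\emph{The maps $\iota_j$.} Let $R_k=\sum_{j\in\cI_k}\iota_j((\cN_k)_{[j]})$, and let $i$ be the next sample. Since $(\delta_k)_{[i]}=0$,
\[
R_{k+1}=R_k-\iota_i\big((\cN_k)_{[i]}\big)+\sum_{j\in\cI_k}\iota_j\big((\delta_k-\E_k\delta_k)_{[j]}\big)+\iota_i\big((\E_k\delta_k)_{[i]}\big).
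\]
The last term has norm $\lesssim1/m_k$ by \eqref{eq:source}. The matrix $\iota_i((\cN_k)_{[i]})$ has conditional mean $R_k/m_k$ and norm $\lesssim1$. The conditional mean of its squared norm is at most $C\dg{\cN_k}^2/m_k$.

The middle sum is centered and has norm at most $C$. To bound its variance, take a unit vector $e\in\C^d$. The $l$th coordinate of $\sum_{j\in\cI_k}\iota_j((\delta_k)_{[j]})e$ is $\Tr T_l\hat\delta_k$, where
\[
T_l=\sum_{j\in\cI_k}V_jt_{jl}V_j^\top,\qquad(t_{jl})_{ba}=(J_a\Sigma_jJ_be)_l .
\]
This family is admissible, because $\sum_l\|t_{jl}\|_F^2\le1$ for each $j$. By \eqref{eq:var}, one matrix variance of the middle sum is $\lesssim1/m_k$. The other has the same norm, since the sum is symmetric.

We have shown that $R_{k+1}=(m_{k+1}/m_k)R_k+x_k+x_k'$, with $\|x_k'\|\lesssim1/m_k$, and with martingale differences $x_k$ of norm $\lesssim1$ and variance $\lesssim1/m_k$. Now $R_n=0$, and for $k<n$,
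\[
R_k=\sum_{j<k}\frac{m_k}{m_{j+1}}(x_j+x_j').
\]
The coefficients are deterministic and at most one. Lemma~\ref{lem:freed}, applied for each $k$, gives $\|R_k\|\lesssim1$. This proves \eqref{eq:mart}.

\subsection{The potential has no linear growth}

Let $k<k_*$. Since $\Lambda$ is block diagonal and $\Lambda_{[i]}\succeq\pi_i(P)$, the Ward identity gives
\[
V_i^\top\cG^*\Pi^i\Lambda\Pi^i\cG V_i\preceq\im\cG_{[i]}-\cG_{[i]}^*\pi_i(P)\cG_{[i]},\qquad\cG^*\Pi\Lambda\Pi\cG\preceq\im\cG .
\]
Inserting these bounds in the definition of $\cD_i^+$ yields
\[
\Tr\Lambda\cD_i^+[\Gamma]\le\Tr\cS_i[\im\cG]\Gamma+\Tr\big(\pi_i(\im\Delta)\,\cG_{[i]}\pi_i(\Gamma)\cG_{[i]}^*\big).
\]
By \eqref{eq:dom}, the last term is at most $C\eps^2\av\Delta s_i^2\Phi$. Also, $\sum_{i\in\cI}\cS_i[\im\Delta]\preceq\eps^2\av\Delta\,\omega^2$. Put $f_i=\Tr\cS_i[P]\Gamma\ge0$. Since $\eps^2\av\Delta\Phi\le\eps^2\theta^2\le1$, we obtain
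\[
\Tr\Lambda\cD^+[\Gamma]\le\sum_{j\in\cI}f_j+C .
\]
Revealing sample $i$ lowers the weight $\Pi\Lambda$ by at least $\cS_i[P]$. Therefore
\begin{equation}\label{eq:potential}
\Phi_{k+1}-\Phi_k\le\Big(\frac1{m_k}\sum_{j\in\cI_k}f_j-f_i\Big)+\frac{C+\|\hat S_k\|_1}{m_k}.
\end{equation}
The term in parentheses is centered, because $i$ is uniform in $\cI_k$. The other term is $\lesssim1/m_k$ by \eqref{eq:source} and \eqref{eq:mart}.

It remains to bound the centered term. For $j\in\cI_k$, the second bound in \eqref{eq:D} gives
\[
\|(\Gamma_k)_{[j]}\|\le\sum_{k'<k}m_{k'}^{-1}\big(C\eps^2\theta+\|\hat S_{k'}\|_1\big)\lesssim1 .
\]
Hence $f_j\le C\|\Gamma_{[j]}\|+C\eps^2\Phi\lesssim1$, while $\sum_{j\in\cI}f_j\le\Phi\le\theta$. The centered term thus has size $\lesssim1$ and conditional variance $\lesssim\theta/m_k$. By Lemma~\ref{lem:freed}, \eqref{eq:dom} and \eqref{eq:mart}, w.o.p.
\[
\Phi_k+\av{\Delta_k}\lesssim\theta^{1/2}\qquad(k\le k_*).
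\]
By the choice of $c_*$, the left side is below $\theta$. So $k_*=n$ w.o.p.

At time $n$ we have $\omega^2=\Omega_0$. By \eqref{eq:dom}, and by \eqref{eq:scalar} with $\bar y_a=\eta_a$, we get $\Tr T\Delta_n\lesssim\theta^{1/2}$. This proves Proposition~\ref{prop:core}(i).

\subsection{Bilinear forms}

Stop in addition when $u^*(\im\cG_k)u$ or $v^*(\im\cG_k)v$ exceeds $2$. Before that time,
\[
\Big|u^*\cG\sum_{i\in\cI}\iota_i(\Delta_{[i]})\,\cG v\Big|\le C\eps^2\av\Delta\le C\eps .
\]
Replace $u^*\delta_kv$ by zero whenever the first bound of Lemma~\ref{lem:step}(c) fails. This changes nothing w.o.p., and changes conditional means by less than any power of $1/N$. The resulting increments have size $\lesssim\eps$, conditional mean $\lesssim\eps/m_k$, and conditional variance $\lesssim\eps^2/m_k$.

Lemma~\ref{lem:freed} gives $u^*\Delta_kv\lesssim\eps$, up to and including the stopping time. The same holds for the pairs $(u,u)$ and $(v,v)$, so w.o.p.\ the additional stop never occurs. This proves Proposition~\ref{prop:core}(ii). \qed

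\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

We work on the event \eqref{eq:norm}, and first fix $z$.

\subsection{Traces}

Assume $\|T\|=1$. Choose $w$, a negative power of $N$, such that $w\le r$ and $2Nw\ell^2\kappa^2\le\eta$. Put $Z_0=zJ+\ii wJ^\perp$. By Lemma~\ref{lem:schur}, replacing $G$ by $(L-Z_0)^{-1}$ and $\bar G$ by $M(Z_0)$ changes the left side of \eqref{eq:avg} by at most $2/\eta$.

For $t\in[0,\theta^2/w]^2$, let $\Omega=t_1J_1+t_2J_2$ and $\rho_a(t)=\Tr J_a\im M(Z_0+\ii\Omega)$. These functions are continuous and nonnegative. Brouwer's theorem gives a deterministic $t$ with
\[
t_a=\theta^2/(w+\rho_a(t)),\qquad a=1,2 .
\]
Proposition~\ref{prop:core}(i) now applies at $Z_0+\ii\Omega$ with $\eps=1/\theta$, to each of the test matrices $\eta T$ and $\Omega$.

Let $R_\zeta=(L-Z_0-\zeta\Omega)^{-1}$ and $f(\zeta)=\im\Tr\Omega R_\zeta$. Since $\sum_at_a\rho_a\le2\theta^2$, we have $f(\ii)\le3\theta^2$ w.o.p. The function $f$ is harmonic and nonnegative on the upper half-plane, so Harnack's inequality gives $f(\ii s)\le3\theta^2/s$ for $0<s\le1$. Also, $f\le N\theta^2/(w\eta)$. By the Ward identity,
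\[
\Big|\frac d{ds}\Tr\eta TR_{\ii s}\Big|\le\eta\,\|JR_{\ii s}\Omega^{1/2}\|_F\,\|\Omega^{1/2}R_{\ii s}J\|_F\le f(\ii s).
\]
Integration over $[0,1]$ gives $\Tr\eta T(R_\ii-R_0)=O(\theta^2\log N)$. The same argument applies to $L^f$, with the trace $\Tr\otimes\tau$. Together with Proposition~\ref{prop:core}(i) for $\eta T$, these two bounds prove \eqref{eq:avg} at $z$.

\subsection{Bilinear forms}

Normalize $u^*(\im\bar G)u=v^*(\im\bar G)v=1/3$. By \eqref{eq:lower}, $\|u\|$ and $\|v\|$ are bounded by a power of $N$. With $r$ as in Lemma~\ref{lem:schur}, put $Z_t=zJ+rtJ^\perp$ and
\[
f(t)=u^*\big[(L-Z_t)^{-1}-\E^f(L^f-Z_t)^{-1}\big]v .
\]
This function is holomorphic for $|t|<2$, and bounded there by a power of $N$. We must estimate $f(0)$.

For $\im t=1/\ell$, Lemma~\ref{lem:schur} gives $u^*Pu,\,v^*Pv\le1$ and
\[
\eta(w+\rho_a)\ge\frac{\eta r}\ell+\frac\eta3\im\Tr\bar G_{aa}\ge\frac{\fn(z)}{\ell^4}.
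\]
If $\fn(z)\ge\ell^4\theta^2$, then Proposition~\ref{prop:core}(ii) applies with $\eps=\ell^2/\sqrt{\fn(z)}$. Consider the rectangle $|\operatorname{Re}t|\le1$, $-1\le\im t\le1/\ell$. By Cauchy's estimate and a net of polynomial size, w.o.p.\ $|f|\le2\theta\eps$ on its whole top side.

We conclude with a Phragm\'en--Lindel\"of weight. The function $\exp(-\ell(2\ii t+t^2))$ equals $1$ at the origin. Its modulus is at most $e^3$ on the top side, and at most $e^{3-\ell}$ on the other three. As $e^{-\ell}$ is smaller than any power of $1/N$, the maximum principle gives $|f(0)|\le3e^3\theta\eps$. This is \eqref{eq:iso} at $z$.

\subsection{Uniformity in $z$}

Apply both estimates on a net whose mesh is a sufficiently high power of $1/N$. The matrices $G$ and $\bar G$ are $N^{2D}$-Lipschitz in $z$. By the integral representation in Lemma~\ref{lem:fp}, $\im\bar G$ and $\fn$ change by a factor of at most two between neighboring points. Together with \eqref{eq:lower}, this extends the estimates to all $z$, after increasing $c$. \qed

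\section{Proofs of Propositions~\ref{prop:count} and \ref{prop:align}}\label{app:props}

Here $c$ is the exponent in Theorem~\ref{thm:main}. On the event \eqref{eq:norm}, both spectra lie in $[-\ell^2\kappa^2,\ell^2\kappa^2]$, so it suffices to consider $|x|\le2\ell^2\kappa^2$. For $\eta_0>0$, define
\[
\chi_x(t)=\frac12+\frac1\pi\arctan\frac{t-x}{\eta_0}=\frac12+\frac1\pi\int_{\eta_0}^\infty\operatorname{Re}\frac1{t-x-\ii\eta}\,d\eta .
\]
For Hermitian $T$, this gives
\begin{equation}\label{eq:smooth}
\Big|\Tr T\Big(\chi_x(H)-\int\chi_x\,d\nu\Big)\Big|\le\int_{\eta_0}^\infty\big|\Tr T(G-\bar G)(x+\ii\eta)\big|\,d\eta .
\end{equation}
Since $\|G-\bar G\|\le2\ell^2\kappa^2/\eta^2$, the integral beyond a large power of $N$ is negligible.

\subsection{Counts and subspace overlaps}

Take $\eta_0=N^{-D-1}$. By \eqref{eq:avg}, the right side of \eqref{eq:smooth} is $O(\ell^c\log N)$. Moreover,
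\[
\mathbf 1_{(x+N^{-D},\infty)}-N^{-1}\le\chi_{x+N^{-D}/2}\le\mathbf 1_{(x,\infty)}+N^{-1}.
\]
As $\Tr T\le N$, the lower bound of Proposition~\ref{prop:count} follows. Replacing $x$ by $x-N^{-D}$ gives the upper bound. \qed

\subsection{Alignments}

Let $\rho=\operatorname{dist}(x,\Supp\nu)\le3\ell^2\kappa^2$, and take $T=uu^\top$ and $\eta_0=\ell^{2c+1}\kappa$. For $\eta\ge\eta_0$, we have $\fn\ge\ell^{2c}$ and $u^\top\im\bar G(x+\ii\eta)u\le\eta/(\rho^2+\eta^2)$. By \eqref{eq:iso}, and up to the negligible tail, the right side of \eqref{eq:smooth} is at most
\[
\ell^c\int_0^\infty\frac{\kappa+\sqrt\eta}{\rho^2+\eta^2}\,d\eta=O\big(\ell^{c+1}\kappa/\rho\big).
\]
Next, $|\chi_x(t)-\mathbf 1_{t>x}|\le\eta_0/|t-x-\ii\eta_0|$. By the Cauchy--Schwarz inequality and \eqref{eq:iso},
\[
|u^\top(\chi_x(H)-\Pi_x)u|\le\big(\eta_0\,u^\top\im G(x+\ii\eta_0)u\big)^{1/2}\le\sqrt2\,\eta_0/\rho .
\]
The same bound holds for $\nu$, which proves (i). For (ii), the spectral theorem gives
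\[
\tfrac12\langle u,(\hat u_k,\hat v_k)\rangle^2\le\eta\,u^\top\im G(\sigma_k+\ii\eta)u,
\]
and \eqref{eq:iso} gives $u^\top(\im G)u\le2u^\top(\im\bar G)u$. \qed

\end{document}
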